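# The Max $K$-Armed Bandit with Side Information: PAC Lower Bounds and the Effective Number of Arms

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Max $K$-Armed Bandit model of David and Shimkin, an agent samples from $|K|$ sources in search of one nearly maximal reward, knowing only a lower bound $G$ on their tails. The worst-case sample complexity is proportional to $|K|$. We determine how far this factor can be reduced when the vector of maximal rewards lies in a known $d$-dimensional subspace.

For $G(u)=Au^\beta$, fixed confidence and every subspace, $|K|$ is replaced, up to logarithmic factors, by the value of an $L^p$ design problem with $p=\max(2,\beta)$. This value is $d$ when $\beta\le2$. For $\beta>2$ it depends on the subspace, and we construct subspaces of dimension about $|K|^{2/\beta}$ for which drawing arms uniformly at random remains essentially optimal.

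For vanishing error probability we obtain the exact leading constant, for general $G$ and every subspace. It is given by a different design problem, which for linear $G$ is governed by the Minkowski asymmetry of the set of arms.

## 1 Introduction

Most of the bandit literature ranks arms by their mean rewards. In the Max $K$-Armed Bandit problem every sample is an item, and only the best item found matters. The problem was introduced in [1], and was analyzed for particular families of distributions in [2, 3].

David and Shimkin [4] gave a PAC formulation with a single assumption: a sample lies within $u$ of the maximal reward of its arm with probability at least $G(u)$, where $G$ is known. They provided a gap-dependent algorithm and, for concave $G$, a nearly matching lower bound. When the maximal rewards are similar, both bounds are of order $|K|\ln(1/\delta)/G(\epsilon)$, up to a logarithmic factor. This is also the cost of their *unified-arm* algorithm, which draws arms uniformly at random.

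An improvement in this case requires information that links the arms. Such information is natural in the applications listed in [4], since frequency bands, populations and production processes have known attributes. We assume that the *maximal* reward is a linear function of $d$ known features. The distributions are otherwise restricted only by the tail bound.

For mean rewards with Gaussian noise, linear structure replaces $|K|$ by at most $d$, up to logarithms, whatever the features [5]. In particular, $O(d\ln(|K|/\delta)/\epsilon^2)$ samples suffice; see [6] for recent refinements. Regression and experimental design under non-regular noise were studied in [7, 8, 9], with a specified form for the noise. In our model the noise may differ arbitrarily between arms, so each sample maximum has its own unknown bias. Linear extrapolation can amplify such a bias by a factor $\sqrt d$ [10, 11].

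Our results are expressed through two design constants, $\kappa_p$ and $\kappa_p^+$, which are defined in Section 2 and act as effective numbers of arms. For $G(u)=Au^\beta$ we show the following.

1. At fixed confidence, the minimax sample complexity of *every* feature set is $\kappa_{\max(2,\beta)}/G(\epsilon)$, up to logarithmic factors. Here $\kappa_2=d$, while for $\beta>2$ the order of $\kappa_\beta$ ranges from $d$ to $d^{\beta/2}$.
2. As $\delta\to0$, it is $\kappa_\beta^+\ln(1/\delta)/G(\epsilon)$, up to a factor $1-G(\epsilon)$. The exact constant is found for general $G$, in a gap-dependent form. For $\beta=1$ and centrally symmetric features, $\kappa^+_1=2$ in every dimension.
3. For $\beta>2$ and $d\gg|K|^{2/\beta}$, the side information can be worthless: the unified-arm algorithm is then asymptotically optimal, including its constant. The exponent $2/\beta$ is sharp.

We are not aware of earlier bounds for this model. Our main algorithm combines multilevel Monte Carlo [12] with robust importance-weighted estimation [13]. The closest precedent for its design criterion is [14], where moments of order below two of the extrapolation weights are controlled for heavy-tailed mean rewards. The max–min form of the high-confidence constant follows the pattern of [15, 16].

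Section 2 defines the model. Sections 3 and 4 give the lower bound and the algorithm at fixed confidence. Section 5 treats high confidence, Section 6 compares the results with the unified-arm algorithm, and Section 7 concludes. One proof is left to the Appendix.

## 2 Model Definition

Let $K$ be a finite set of arms. Arm $k$ produces i.i.d. rewards distributed as $X_k$, with finite essential supremum $\mu_k$. Write $\mu=(\mu_k)_{k\in K}$ and $\mu^*=\max_k\mu_k$.

The known function $G$ is continuous and strictly increasing on $[0,\epsilon_0]$, with $G(0)=0$ and $G(\epsilon_0)<1$. We set $G(u)=G(\epsilon_0)$ for $u>\epsilon_0$. We call $G$ a *power law* if $G(u)=Au^\beta$ on $[0,\epsilon_0]$, with $A,\beta>0$.

**Assumption 1.** $P(X_k>\mu_k-u)\ge G(u)$ for all $k\in K$ and $u>0$.

**Assumption 2.** $\mu\in\mathcal L$, where $\mathcal L\subseteq\mathbb R^K$ is a known subspace of dimension $d\ge2$ that contains the constant vectors.

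Equivalently, $\mu_k=\langle\theta,a_k\rangle$ for known features $a_k$ that span $\mathbb R^d$ and include an intercept. The model of [4] is the case $\mathcal L=\mathbb R^K$.

An *instance* is a family of reward distributions that satisfies both assumptions. An algorithm, possibly randomized, chooses arms sequentially. It stops after an almost surely finite number $T$ of samples, of which $T_k$ are from arm $k$, and returns the largest observed reward $V$. It is *$(\epsilon,\delta)$-correct* if $P(V>\mu^*-\epsilon)>1-\delta$ on every instance. Throughout, $0<\epsilon\le\epsilon_0$ and $0<\delta<1$. The minimax sample complexity is
$$T^*=\inf_{(\epsilon,\delta)\text{-correct algorithms}}\ \sup_{\text{instances}}E[T].$$

A *design* is a probability vector $\lambda$ on $K$.

**Definition 1.** For $p>0$, define $\kappa_p$ and $\kappa_p^+$ by
$$\frac1{\kappa_p}=\max_\lambda\min_{\substack{f\in\mathcal L\\ \|f\|_\infty=1}}\sum_k\lambda_k|f_k|^p,\qquad
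\frac1{\kappa_p^+}=\max_\lambda\min_{\substack{f\in\mathcal L,\ f\ge0\\ \|f\|_\infty=1}}\sum_k\lambda_kf_k^p .$$

For $p\ge1$, Pietsch's theorem [17] identifies $\kappa_p^{1/p}$ with the $p$-summing norm of the identity on $(\mathcal L,\|\cdot\|_\infty)$. Our proofs do not use this fact.

Both constants are nondecreasing in $p$, and the uniform design gives $\kappa_p^+\le\kappa_p\le|K|$. The Kiefer–Wolfowitz theorem [18] states that
$$\min_\lambda\max_k a_k^\top\Big(\sum_l\lambda_la_la_l^\top\Big)^{-1}a_k=d,$$
which means that $\kappa_2=d$. By Jensen's inequality,
$$d\le\kappa_p\le\min\{|K|,\,d^{p/2}\}\qquad(p\ge2).\tag{1}$$

Below, $c$ and $C$ denote positive constants that depend only on $\beta$ and may change between occurrences.

## 3 A Lower Bound

We begin with a lower bound that applies to every subspace.

**Theorem 1.**

(a) If $G$ is a power law and $2\epsilon<\epsilon_0$, then
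$$T^*\ge(1-\delta)\frac{\kappa_\beta}{G(2\epsilon)}.$$

(b) For every $G$ and $\delta\le1/4$,
$$T^*\ge\frac{d}{144\,G(8\epsilon)\ln(32|K|)}.$$

Part (a) is the relevant bound for $\beta\ge2$, and part (b) for $\beta<2$. For part (a) we move the maximal rewards, upward or downward, while changing only a small fraction of the samples. For part (b) we hide one good arm beneath a random perturbation of all $d$ parameters.

*Proof of Theorem 1.* (a) Let $Z$ satisfy $P(Z\le u)=G(u)$ for $0\le u<\epsilon_0$, with its remaining mass at $\epsilon_0$. For $|m|\le\epsilon$, define
$$X(m)=\begin{cases}m,&Z\le2|m|,\\-Z/2,&Z>2|m|.\end{cases}$$
In both cases $0\le m-X(m)\le Z$. Hence $X(m)$ has maximal value $m$ and satisfies Assumption 1.

Under hypothesis $H_0$, all arms are distributed as $X(0)$. Fix a correct algorithm. We may assume $E_0[T]<\infty$, and set $\lambda_k=E_0[T_k]/E_0[T]$. By Definition 1 there is $f\in\mathcal L$ with
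$$\|f\|_\infty=1,\qquad \sum_k\lambda_k|f_k|^\beta\le1/\kappa_\beta .$$
Replacing $f$ by $-f$ if necessary, we have $\max_kf_k=1$. Under hypothesis $H_f$, arm $k$ is distributed as $X(\epsilon f_k)$. This is an instance with $\mu^*=\epsilon$.

Run the algorithm under both hypotheses, with the same random seed and the same independent copy $Z_t$ of $Z$ at time $t$. Let $k_t$ be the arm chosen under $H_0$. The two runs coincide unless $Z_t\le2\epsilon|f_{k_t}|$ at some step of the $H_0$ run. Since $Z_t$ is independent of the past, this has probability at most
$$\sum_kE_0[T_k]\,G(2\epsilon|f_k|)\le E_0[T]\,G(2\epsilon)/\kappa_\beta .$$
If the runs coincide, then $V\le0$, which is an error under $H_f$. The right-hand side is therefore at least $1-\delta$.

(b) Let $\lambda$ be a Kiefer–Wolfowitz design. After a linear change of the features,
$$\|a_k\|_2\le1\ \text{ for all }k,\qquad\sum_k\lambda_ka_ka_k^\top=I/d.\tag{2}$$
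Taking the trace shows that $\|a_j\|_2=1$ whenever $\lambda_j>0$.

Given $\theta\in\mathbb R^d$, let arm $k$ return $\langle\theta,a_k\rangle$ with probability $\gamma=G(8\epsilon)$, and $-4\epsilon$ otherwise. Call a sample of the first kind *revealing*. This is an instance whenever $\max_k|\langle\theta,a_k\rangle|\le4\epsilon$. Indeed, the probability in Assumption 1 is then at least $\gamma$ for $u\le8\epsilon$, and equals one for $u>8\epsilon$.

Let $\xi\sim N(0,\sigma^2I)$, where $\sigma^2=\epsilon^2/(2\ln(32|K|))$. Define the hypotheses
$$H_0:\ \theta=\xi,\qquad H_j:\ \theta=\xi+3\epsilon a_j\quad(\lambda_j>0).$$
By the union bound, $\max_k|\langle\xi,a_k\rangle|\le\epsilon$ with probability at least $15/16$. On this event no reward exceeds $\epsilon$ under $H_0$, while $H_j$ gives an instance with $\mu^*\ge2\epsilon$.

Suppose that a correct algorithm has $E[T]\le t$ on every instance, and interrupt it after $n=\lfloor8t\rfloor$ samples. Let $P_0$ and $P_j$ be the laws of the resulting history, including the seed and the indicators of revealing samples. Let $B$ be the event that some observed reward exceeds $\epsilon$. By correctness and Markov's inequality,
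$$P_0(B)\le\tfrac1{16},\qquad P_j(B)\ge1-\tfrac1{16}-\tfrac14-\tfrac18=\tfrac9{16}.$$
Pinsker's inequality gives $\mathrm{KL}(P_0\|P_j)\ge1/2$.

To compute this divergence, apply the Gram–Schmidt procedure to the features of the revealing samples. Each revealed value is either determined by the earlier ones or is equivalent to $\langle\theta,v\rangle$, where the unit vector $v$ is determined by the past and is orthogonal to the previously revealed features. Given the past, $\langle\theta,v\rangle$ is $N(0,\sigma^2)$ under $H_0$ and $N(3\epsilon\langle a_j,v\rangle,\sigma^2)$ under $H_j$.

Let $\Pi$ be the orthogonal projection onto the span of all revealed features. The chain rule yields
$$\mathrm{KL}(P_0\|P_j)=\frac{9\epsilon^2}{2\sigma^2}E_0\|\Pi a_j\|_2^2=9\ln(32|K|)\,E_0\|\Pi a_j\|_2^2 .$$
By (2), $\sum_j\lambda_j\|\Pi a_j\|_2^2=\operatorname{rank}(\Pi)/d$. Also, $E_0[\operatorname{rank}\Pi]\le n\gamma\le8t\gamma$. Averaging over $j$ gives
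$$\tfrac12\le72\,t\gamma\ln(32|K|)/d,$$
as required. ∎

## 4 Algorithm

We now give an algorithm that attains Theorem 1 up to logarithmic factors. In this section we assume only that $G(u)/u^\beta$ is nonincreasing. This holds for power laws, and with $\beta=1$ for every concave $G$.

Let $p=\max(2,\beta)$, $q=p/(p-1)$ and $\kappa=\kappa_p$, and let $\lambda$ be an optimal design for $\kappa_p$. On $\mathcal L$ we have $|f_k|\le\kappa^{1/p}\|f\|_{L^p(\lambda)}$. By the Hahn–Banach theorem there are weights $w_{kl}$ such that, for every $k$,
$$f_k=\sum_l\lambda_lw_{kl}f_l\quad(f\in\mathcal L),\qquad\sum_l\lambda_l|w_{kl}|^q\le\kappa^{q-1}.\tag{3}$$

The algorithm keeps intervals $[b_k,b_k+\rho]$ for the maximal rewards and repeatedly halves $\rho$. To do so, it estimates the sum in (3) by sampling many arms briefly. It corrects the bias of these short runs with progressively fewer and longer runs.

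Let $N=2^J$ be the smallest power of two that is at least $C_0\kappa$ if $\beta\ne2$, and at least $C_0d\ln(ed)$ if $\beta=2$. The constant $C_0$ depends only on $\beta$ and is fixed in Lemma 1. Put $y_j=2^{-j/\beta}$ and
$$(N_j,\tau_j)=\begin{cases}\big(\lceil N2^{-j(1/2+1/\beta)}\rceil,\ \infty\big),&\beta<2,\\[2pt] \big(N2^{-j},\ Ny_j^{\beta-1}\big),&\beta\ge2.\end{cases}$$

**Procedure Estimate$(b,\rho)$**

1. Set $n_j=2^j\lceil1/G(\rho)\rceil$.
2. For $j=0,\dots,J$ and $i=1,\dots,N_j$, independently:
   - Draw an arm $l=l_{ji}$ from $\lambda$ and sample it $n_j$ times.
   - Replace each reward $X$ by $(X-b_l)/\rho$, clipped to $[0,1]$.
   - Let $M_h$ be the largest of the first $n_h$ values, with $M_{-1}=0$, and set $D_{ji}=M_j-M_{j-1}$.
3. For every $k\in K$, return
$$\hat\mu_k=\sum_l\lambda_lw_{kl}b_l+\rho\sum_{j=0}^J\frac1{N_j}\sum_{i=1}^{N_j}w_{k,l_{ji}}D_{ji}\,\mathbf 1\{|w_{k,l_{ji}}|\le\tau_j\}.$$

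For the initialization, choose a set $S$ of $d$ arms whose features have the largest absolute determinant (a barycentric spanner [19]). By Cramer's rule, $f_k=\sum_{l\in S}c_{kl}f_l$ on $\mathcal L$, with $|c_{kl}|\le1$.

**Algorithm 1: Multilevel Max-Search**

1. Let $\rho_r=2^{r-1}\epsilon$, and let $R$ be the least integer with $\rho_R\ge2d\epsilon_0$.
2. Sample each $l\in S$ exactly $\lceil\ln(4d/\delta)/G(\epsilon_0)\rceil$ times, and let $V_l$ be its largest reward. Set $b_k=\sum_{l\in S}c_{kl}V_l-d\epsilon_0$.
3. For $r=R,R-1,\dots,1$:
   - Call Estimate$(b,\rho_r)$ independently $m_r$ times, where $m_r$ is the least odd integer that is at least $8\ln(4r^2|K|/\delta)$.
   - Replace each $b_k$ by the median of its $m_r$ estimates, minus $\rho_r/4$.
4. Sample an arm that maximizes $b_k$ exactly $\lceil\ln(4/\delta)/G(\epsilon/2)\rceil$ times, and stop.

**Theorem 2.** If $G(u)/u^\beta$ is nonincreasing, then Algorithm 1 is $(\epsilon,\delta)$-correct, and on every run
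$$T\le C\,\kappa_p L_\beta\sum_{r=1}^R\frac{\ln(4r^2|K|/\delta)}{G(2^{r-1}\epsilon)},\tag{4}$$
where $L_\beta=1$ for $\beta<2$, $L_2=\ln^2(ed)$, and $L_\beta=\ln(ed)$ for $\beta>2$.

Together with Theorem 1(b), this shows that for every concave $G$ and every subspace, the complexity at a fixed $\delta\le1/4$ is $d/G(\epsilon)$ up to logarithmic factors. For power laws we obtain the following.

**Corollary 1.** Let $G$ be a power law, $\epsilon\le\epsilon_0/(2d)$ and $\delta\le1/4$. For every $\mathcal L$,
$$\begin{aligned}
c\,\frac{d}{\ln|K|}&\le G(\epsilon)\,T^*\le C\,d\ln\frac{|K|}\delta&&(\beta<2),\\
c\,\kappa_\beta&\le G(\epsilon)\,T^*\le C\,\kappa_\beta L_\beta\ln\frac{|K|}\delta&&(\beta\ge2).
\end{aligned}$$

We first analyze one call of the procedure, and then show that the intervals remain valid throughout the run.

**Lemma 1.** For a sufficiently large $C_0$, the following holds. Estimate$(b,\rho)$ uses at most $C\kappa L_\beta/G(\rho)$ samples. If $b_l\le\mu_l\le b_l+\rho$ for all $l$, then $P(|\hat\mu_k-\mu_k|>\rho/4)\le1/4$ for each $k$.

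*Proof.* Put $x_l=(\mu_l-b_l)/\rho\in[0,1]$. In a run on arm $l$ we have $0\le M_{j-1}\le M_j\le x_l$. Since $G(\rho y)\ge G(\rho)y^\beta$ for $0<y\le1$,
$$P(x_l-M_j\ge y)\le e^{-n_jG(\rho y)}\le e^{-(y/y_j)^\beta}.$$
Integrating, and using $x_l-M_{-1}\le1$, we obtain for all $j\ge0$
$$E(M_j-M_{j-1})^2\le E(x_l-M_{j-1})^2\le Cy_j^2.\tag{5}$$
Fix $k$ and write $w_l=w_{kl}$. By (3), $\mu_k=\sum_l\lambda_lw_lb_l+\rho\sum_l\lambda_lw_lx_l$.

*Bias.* The thresholds $\tau_j$ are nonincreasing. Hence the levels $j\le J$ with $|w_l|\le\tau_j$ are $0,\dots,h(l)-1$, for some $0\le h(l)\le J+1$. The expected increments of these levels sum to $E[M_{h(l)-1}]$, so by (5),
$$|E\hat\mu_k-\mu_k|\le C\rho\sum_l\lambda_l|w_l|\,y_{h(l)}.$$
If $h(l)=J+1$, then $y_{h(l)}\le N^{-1/\beta}\le N^{-1/p}$. Otherwise $\beta\ge2$ and $|w_l|>\tau_{h(l)}$, so that $y_{h(l)}<(|w_l|/N)^{q-1}$. By (3) and Hölder's inequality,
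$$|E\hat\mu_k-\mu_k|\le C\rho\left[(\kappa/N)^{1/p}+(\kappa/N)^{q-1}\right].\tag{6}$$

*Variance.* By independence and (5),
$$\operatorname{Var}\hat\mu_k\le C\rho^2\sum_l\lambda_l\sum_{j\le J:\ |w_l|\le\tau_j}\frac{w_l^2y_j^2}{N_j}.$$
For $\beta<2$ we have $q=2$ and $y_j^2/N_j\le N^{-1}2^{-j(1/\beta-1/2)}$. The variance is then at most $C\rho^2\kappa/N$.

For $\beta\ge2$ we have $N_j=Ny_j^\beta$ and $(\beta-1)(2-q)=\beta-2$. Therefore
$$\frac{w_l^2y_j^2}{N_j}=\frac{|w_l|^q}{N^{q-1}}\left(\frac{|w_l|}{\tau_j}\right)^{2-q}.$$
On the retained levels the last factor is at most one, and it is geometric in $j$ with ratio $2^{(\beta-2)/\beta}$. By (3), the variance is at most $C\rho^2(\kappa/N)^{q-1}$ for $\beta>2$, and at most $C\rho^2(J+1)d/N$ for $\beta=2$.

None of the constants so far depends on $C_0$. For large $C_0$, these bounds and (6) give $E(\hat\mu_k-\mu_k)^2\le\rho^2/64$. The probability bound follows from Markov's inequality.

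*Number of samples.* The procedure takes at most $(2/G(\rho))\sum_{j\le J}2^jN_j$ samples. The sum is at most $CN$ for $\beta<2$, and equals $(J+1)N$ for $\beta\ge2$. Finally, $J+1\le C\ln(ed)$ by (1). ∎

*Proof of Theorem 2.* With probability at least $1-\delta/4$, step 2 gives $0\le\mu_l-V_l<\epsilon_0$ for all $l\in S$. In that case $b_k\le\mu_k\le b_k+\rho_R$ for all $k$.

Suppose that the intervals of length $\rho_r$ are valid when phase $r$ begins. By Lemma 1 and Hoeffding's inequality, each median is within $\rho_r/4$ of $\mu_k$, except with probability $e^{-m_r/8}\le\delta/(4r^2|K|)$. When this holds for all $k$, the new intervals of length $\rho_{r-1}$ are valid.

The final intervals have length $\epsilon/2$. If they are valid, the arm chosen in step 4 has maximal reward at least $\mu^*-\epsilon/2$. It then yields a sample above $\mu^*-\epsilon$, except with probability $\delta/4$. The total error probability is at most $\delta/2+\sum_r\delta/(4r^2)<\delta$.

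By Lemma 1, step 3 obeys (4). Steps 2 and 4 are absorbed in the term $r=1$, since $d\le\kappa_p\le|K|$ and $G(\epsilon/2)\ge2^{-\beta}G(\epsilon)$. ∎

*Proof of Corollary 1.* The lower bounds follow from Theorem 1. For $1\le r\le R$ we have $\epsilon\le\rho_r<4d\epsilon_0\le4\epsilon_0^2/\epsilon$, so $\min(\rho_r,\epsilon_0)\ge\frac12\sqrt{\rho_r\epsilon}$. Hence $G(\rho_r)\ge c\,2^{\beta r/2}G(\epsilon)$, and the sum in (4) is at most $C\ln(|K|/\delta)/G(\epsilon)$. ∎

## 5 High Confidence

For small $\delta$, the complexity need not be the fixed-confidence complexity multiplied by $\ln(1/\delta)$. An observed reward is a *certain* lower bound on the maximal reward of its arm. Hypotheses that lower some maximum are therefore eventually excluded outright, and only those that lower none remain to be tested.

Let $\Lambda(u)=-\ln(1-G(u))$. For $v\in\mathbb R^K$, define
$$\mathrm{Alt}(v)=\{\nu\in\mathcal L:\ \nu\ge v,\ \max_k\nu_k\ge\max_kv_k+\epsilon\},$$
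$$\Gamma(\lambda,v)=\inf_{\nu\in\mathrm{Alt}(v)}\sum_k\lambda_k\Lambda(\nu_k-v_k),\qquad\Gamma(v)=\max_\lambda\Gamma(\lambda,v).$$
The set $\mathrm{Alt}(v)$ contains all large constant vectors, and each of its members exceeds $v$ by at least $\epsilon$ in some coordinate. Consequently,
$$\Lambda(\epsilon)/|K|\le\Gamma(v)\le\Lambda(\epsilon_0).\tag{7}$$

### 5.1 Lower Bound

**Theorem 3.** Let $\mu\in\mathcal L$. On the instance in which arm $k$ always returns $\mu_k$, every $(\epsilon,\delta)$-correct algorithm has
$$E[T]\ge\ln(1/\delta)/\Gamma(\mu).$$

For $\mathcal L=\mathbb R^K$ we have $1/\Gamma(\mu)=\sum_k1/\Lambda(\mu^*-\mu_k+\epsilon)$, a sum of the type found in [4].

*Proof.* Fix $\nu\in\mathrm{Alt}(\mu)$. Under hypothesis $H_\nu$, arm $k$ returns $\nu_k$ with probability $G(\nu_k-\mu_k)$, and $\mu_k$ otherwise. This is an instance with maximal rewards $\nu$.

Under $H_\nu$ the algorithm errs if every sample from every arm $k$ equals $\mu_k$. Conditioning on the seed shows that this event has probability $E\exp\big(-\sum_kT_k\Lambda(\nu_k-\mu_k)\big)$, where the expectation refers to the deterministic instance. By correctness and Jensen's inequality,
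$$\sum_kE[T_k]\,\Lambda(\nu_k-\mu_k)\ge\ln(1/\delta).$$
If $E[T]<\infty$, set $\lambda_k=E[T_k]/E[T]$ and take the infimum over $\nu$. ∎

### 5.2 Algorithm

The next algorithm estimates the optimal design from a short pilot sample. It then tests all alternatives that are consistent with a fresh sample.

**Algorithm 2: Design and Test** (with parameter $\eta\in(0,1)$)

For rounds $r=1,2,\dots$:

1. Set $\ell_r=\big(\ln(2^{r+1}/\delta)+|K|\ln(1/\eta)\big)/(1-\eta)$.
2. Sample each arm $\lceil\eta\ell_r\rceil$ times. Let $U$ be the vector of maxima of these samples, and let $\lambda$ maximize $\Gamma(\cdot,U)$.
3. Take $n_k=\lceil\ell_r((1+\eta)\lambda_k/\Gamma(U)+\eta)\rceil$ new samples from each arm $k$. Let $W$ be the vector of their maxima.
4. Stop if $\sum_kn_k\Lambda(\nu_k-W_k)\ge\ell_r$ for all $\nu\in\mathrm{Alt}(W)$.

**Theorem 4.** Algorithm 2 is $(\epsilon,\delta)$-correct. Fix $\mathcal L$, $G$ and $\epsilon$. For a suitable choice $\eta=\eta(\delta)$,
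$$E[T]\le(1+o(1))\ln(1/\delta)/\Gamma(\mu)\qquad(\delta\to0),$$
uniformly over all instances.

The proof appears in the Appendix. The two theorems determine the minimax constant.

**Corollary 2.** We have $T^*\ge\ln(1/\delta)/\Gamma(0)$ for every $\delta$, and $T^*/\ln(1/\delta)\to1/\Gamma(0)$ as $\delta\to0$. For a power law,
$$(1-G(\epsilon))\frac{\kappa_\beta^+}{G(\epsilon)}\le\frac1{\Gamma(0)}\le\frac{\kappa_\beta^+}{G(\epsilon)}.$$

*Proof.* If $\mu\in\mathcal L$ and $\nu\in\mathrm{Alt}(\mu)$, then $\nu-\mu\in\mathrm{Alt}(0)$. Hence $\Gamma(\mu)\ge\Gamma(0)$, and the first two claims follow. Since $\Lambda$ is nondecreasing, the infimum in $\Gamma(\lambda,0)$ may be restricted to $\nu=\epsilon f$ with $f\ge0$ and $\|f\|_\infty=1$. Finally, $G(u)\le\Lambda(u)\le G(u)/(1-G(\epsilon))$ for $u\le\epsilon$. ∎

## 6 Comparison with the Unified-Arm Algorithm

The unified-arm algorithm is $(\epsilon,\delta)$-correct with at most $|K|\ln(1/\delta)/G(\epsilon)+2$ samples [4, Theorem 4]. It ignores $\mathcal L$. We compare it with the optimum for power laws, in two opposite cases.

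### 6.1 Case 1: Thin Tails

**Proposition 1.** Let $G$ be a power law with $\beta>2$, and let $4\le d\le|K|\le d^{\beta/2}$. There is a subspace $\mathcal L$ of dimension $d$ such that, for all $\epsilon$ and $\delta$,
$$T^*\ge\frac{1-G(\epsilon)}{1+(4\beta)^\beta|K|d^{-\beta/2}}\cdot\frac{|K|\ln(1/\delta)}{G(\epsilon)}.$$

Thus, if $d/|K|^{2/\beta}\to\infty$ and $\epsilon\to0$, the unified-arm algorithm is optimal up to a factor $1+o(1)$, even though $d$ may be polynomially smaller than $|K|$. The threshold is sharp. If $d=o(|K|^{2/\beta})$, then (1) gives $\kappa_\beta^+\le\kappa_\beta=o(|K|)$ for every subspace.

The proof uses the polynomial set systems of Kautz and Singleton [20]. Nearly orthogonal features were used in lower bounds for misspecified linear models in [10, 11]. Here we also need their inner products to be nonnegative.

*Proof.* By Bertrand's postulate there is a prime $Q\in[\sqrt d/2,\sqrt d]$. Since $Q^2\ge2Q\ge\sqrt d$, we have $Q^{\lceil2\beta\rceil}\ge|K|$. We may therefore assign to the arms distinct polynomials $\pi_k$ over $\mathbb F_Q$, of degree less than $\lceil2\beta\rceil$.

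Consider the $Q^2\le d$ vectors $(\mathbf 1\{\pi_l(x)=y\})_{l\in K}$, for $x,y\in\mathbb F_Q$. Their span contains the constants. Let $\mathcal L$ be any $d$-dimensional subspace containing it. For each $k$, the vector
$$f^{(k)}_l=\frac1Q\big|\{x:\pi_l(x)=\pi_k(x)\}\big|$$
belongs to $\mathcal L$. It satisfies $f^{(k)}_k=1$, and $0\le f_l^{(k)}\le\min(1,4\beta/\sqrt d)$ for $l\ne k$. For every design,
$$\frac1{|K|}\sum_k\sum_l\lambda_l\big(f_l^{(k)}\big)^\beta\le\frac1{|K|}+(4\beta)^\beta d^{-\beta/2}.$$
The right-hand side therefore bounds $1/\kappa_\beta^+$, and Corollary 2 applies. ∎

Dimension alone does not determine the complexity when $\beta>2$, as the next example shows.

**Example 1 (Frequency bands).** Let the arms be distinct real numbers, and let $\mathcal L$ consist of the polynomials of degree less than $d$. Put $m=\lceil\beta/2\rceil$. The powers $f^m$, for $f\in\mathcal L$, lie in a space of dimension at most $md$. The Kiefer–Wolfowitz theorem for that space gives $\kappa_\beta\le\kappa_{2m}\le md$. Here the effective number of arms is of order $d$ for every $\beta>2$.

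### 6.2 Case 2: Linear Tails

Let $\beta=1$, which covers densities that are bounded below near the maximum. View $\mathcal L$ as the affine functions of points $x_k\in\mathbb R^{d-1}$, and let $P$ be their convex hull. The *Minkowski asymmetry* $s(P)$ is the least $s\ge0$ such that $P-z\subseteq-s(P-z)$ for some $z\in P$. It lies in $[1,d-1]$. It equals $1$ exactly for centrally symmetric $P$, and $d-1$ exactly for simplices [21].

**Proposition 2.** $\kappa_1^+=1+s(P)$.

The factor $|K|$ in the unified-arm bound is thus one plus the asymmetry of a simplex. For centrally symmetric features it drops to $2$ at high confidence. At fixed confidence, Theorem 1(b) still requires order $d/(G(\epsilon)\ln|K|)$ samples.

*Proof.* For affine $f$ we have $\sum_k\lambda_kf(x_k)=f(z)$, where $z=\sum_k\lambda_kx_k$ ranges over $P$. Fix $z$, and let $h$ be the support function of $P-z$. The function $f(x)=t+\langle\phi,x-z\rangle$ is nonnegative on $P$ if and only if $t\ge h(-\phi)$, and its maximum is $t+h(\phi)$.

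Hence $\max_Pf\le(1+s)f(z)$ holds for all nonnegative affine $f$ if and only if $h(\phi)\le s\,h(-\phi)$ for all $\phi$. The latter condition is $P-z\subseteq-s(P-z)$. Minimizing over $z$ and $s$ proves the claim. ∎

The last example shows the effect of the tail exponent within one model.

**Example 2 (Production processes).** A process has $m$ stages with $Q$ options each, and its maximal reward is additive over the stages. Then $|K|=Q^m$ and $d=m(Q-1)+1$. The objective in Definition 1 is concave in $\lambda$, so by symmetry the uniform design is optimal.

A nonnegative additive $f$ with maximum $1$ at $k'$ dominates a function $\sum_ic_i\mathbf 1\{k_i=k'_i\}$, for some probability vector $(c_i)$. The $\beta$-th moment of the latter is symmetric in $(c_i)$, concave for $\beta\le1$, and convex for $\beta\ge1$. Therefore
$$\kappa_\beta^+=Q\quad(\beta\le1),\qquad\kappa_\beta^+=\frac{m^\beta}{E[\mathrm{Bin}(m,1/Q)^\beta]}\quad(\beta\ge1).$$
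For $m=4$ and $Q=10$ there are $10^4$ arms and $d=37$. For $\beta=1,2,4$, the values of $\kappa_\beta^+$ are $10$, about $31$, and about $185$.

## 7 Conclusion

We have determined how far linear side information can reduce the factor $|K|$ in the bounds of David and Shimkin. At fixed confidence and under a power law, the answer is $\kappa_{\max(2,\beta)}$, up to logarithmic factors. At high confidence the exact constant is given by a design problem over nonnegative perturbations. When $\beta>2$, a known subspace of dimension about $|K|^{2/\beta}$ may give essentially no improvement.

The logarithmic factors in Corollary 1 are not determined, and they are significant when $|K|$ is exponential in $d$. Gap-dependent bounds at fixed confidence, and the transition between the two confidence regimes, also remain open.

## Appendix: Proof of Theorem 4

*Correctness.* Consider round $r$, and condition on the history up to the end of step 2. The variables $Y_k=n_k\Lambda(\mu_k-W_k)$ are then independent. By Assumption 1,
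$$P(\mu_k-W_k\ge u)\le e^{-n_k\Lambda(u)}.$$
Since $\Lambda$ is continuous, strictly increasing on $[0,\epsilon_0]$ and constant afterwards, $P(Y_k\ge t)\le e^{-t}$ for all $t>0$. Hence $E[e^{(1-\eta)Y_k}]\le1/\eta$, and
$$P\Big(\sum_kY_k\ge\ell_r\Big)\le\eta^{-|K|}e^{-(1-\eta)\ell_r}=\delta\,2^{-r-1}.$$
If the algorithm stops in round $r$ with an error, then $\mu\in\mathrm{Alt}(W)$, and the stopping rule gives $\sum_kY_k\ge\ell_r$. The total error probability is therefore at most $\delta/2$.

*Continuity of $\Gamma$.* Let $\omega$ be the modulus of continuity of $\Lambda$. Suppose $\|v-v'\|_\infty\le h$. If $\nu\in\mathrm{Alt}(v)$, then $\nu+h\mathbf 1\in\mathrm{Alt}(v')$, and $\nu_k+h-v'_k\le\nu_k-v_k+2h$. By symmetry,
$$|\Gamma(\lambda,v)-\Gamma(\lambda,v')|\le\omega(2h)\quad\text{for every }\lambda.\tag{8}$$

*Sample complexity.* Fix $\eta$, and choose $h>0$ such that
$$\omega(2h)\le\frac{\eta}{1+\eta}\cdot\frac{\Lambda(\epsilon)}{|K|}.$$
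Call a round *good* if $U_k$ and $W_k$ lie in $(\mu_k-h,\mu_k]$ for all $k$. Given the past, round $r$ fails to be good with probability at most $\zeta_r=2|K|e^{-\eta\ell_rG(h)}$.

In a good round, (7) and (8) give
$$\Gamma(\lambda,W)\ge\frac{\Gamma(U)}{1+\eta},\qquad\Gamma(U)\ge\frac{\Gamma(\mu)}{1+\eta}.$$
The first inequality and the choice of $n_k$ show that the algorithm stops in that round. Since $\zeta_r\to0$, it stops almost surely. By the second inequality, a good first round uses at most
$$\ell_1\left(\frac{(1+\eta)^2}{\Gamma(\mu)}+2\eta|K|\right)+2|K|$$
samples.

We have $1\le\ell_1\le\ell_r\le r\ell_1$. By (7), round $r$ therefore always uses at most $Br\ell_1$ samples, where $B=2|K|/\Lambda(\epsilon)+4|K|$. Runs whose first round is not good contribute at most
$$B\ell_1\Big(\zeta_1+\sum_{r\ge2}r\zeta_1^{\,r-1}\Big)$$
to $E[T]$. This is $o(\ell_1)$ as $\delta\to0$, uniformly over instances. Using (7) once more,
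$$\limsup_{\delta\to0}\ \sup_{\text{instances}}\frac{\Gamma(\mu)\,E[T]}{\ln(1/\delta)}\le\frac{(1+\eta)^2+2\eta|K|\Lambda(\epsilon_0)}{1-\eta}.$$
The right-hand side tends to one as $\eta\to0$. Letting $\eta(\delta)$ tend to zero sufficiently slowly completes the proof. ∎
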